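# Can Diffusion Models Hide Their Factors? The Query Complexity of Disentanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a diffusion model can have exponentially small $L^2$ score error and still conceal the independent factors of its data. In our example, content and speaker occupy two uniquely determined subspaces of $\mathbb R^d$ that meet at $45^\circ$, or at any fixed angle below $53.1^\circ$. A learner needs $e^{\Omega(d)}$ samples or model evaluations to find one direction in either subspace, to convert one utterance, or even to detect that the data has independent factors. We also determine the worst-case cost. For well-conditioned data with covariance $C$, it is exponential in $\|C-I\|_F^2$, up to polynomial factors and a constant in the exponent. Whitening the features before the diffusion model is trained can therefore reduce the cost of disentangling it from exponential to polynomial.

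## 1 Introduction

A diffusion model (DM) with small $L^2$ score error can be used to sample (Chen et al., 2023) and to estimate densities (Chewi et al., 2025) in polynomial time, for very general data. Methods such as DisDiff (Yang et al., 2023) ask for more: they try to extract the latent factors of the data from a frozen DM.

Anonymous (n.d.) and its later version, Wang et al. (2025), ask for the limits of DM-based disentanglement, with voice conversion as the test case. Their subspace recovery theorems concern a linear model in which the content and speaker subspaces are orthogonal and the speaker variable is observed. Neither condition is needed for identifiability, since linear factors without Gaussian components are essentially unique (Comon, 1994; Gutch & Theis, 2012). This leaves a basic question: *if the factors are identifiable and the DM is accurate, can the factors be extracted from it efficiently?*

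We give two results.

1. **The answer is no** (Theorem 1). There are identifiable linear models with exponentially accurate DMs that cannot be told apart from DMs of data with no factors. The bound is unconditional, and the learner may use unlimited computation.
2. **Anisotropy sets the cost** (Theorem 2 and Corollary 1). With $\chi=\|C-I\|_F^2$, disentanglement is possible at cost $\mathrm{poly}(d)\,e^{O(\chi)}$ and requires $e^{\Omega(\chi)}$ in the worst case.

Orthogonality is usually treated as a normalization, because samples can be whitened at any time. Our results show that a trained DM cannot in general be whitened afterwards.

## 2 Disentangling a trained diffusion model

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $N$ for an independent standard Gaussian vector.

**Definition 1.** *An* oblique latent subspace model *is a random vector*
$$X=A_ZZ+A_GG\in\mathbb R^d,$$
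*where the content $Z$ and the speaker $G$ are independent, each of $A_Z,A_G$ has orthonormal columns, and $\mathbb R^d=\operatorname{ran}A_Z\oplus\operatorname{ran}A_G$.*

Let $P$ be the projector onto $\operatorname{ran}A_Z$ along $\operatorname{ran}A_G$. Converting an utterance $X^1$ to the speaker of $X^2$ means producing
$$X^{1\to2}=PX^1+(I-P)X^2.$$
The model of Anonymous (n.d.) is the case in which all principal angles between the two subspaces are $90^\circ$.

Let $C=\operatorname{Cov}X$, and call $\chi=\|C-I\|_F^2$ the *anisotropy*. If $Z$ and $G$ have identity covariance and the principal angles are $\theta_i$, then $\chi=2\sum_i\cos^2\theta_i$.

At signal-to-noise ratio $s$, the noisy data is $Y_s=X+s^{-1/2}N$, with density $q_s$. Put
$$m_s(y)=\mathbb E[X\mid Y_s=y],\qquad \Sigma_s(y)=\operatorname{Cov}(X\mid Y_s=y).$$

**Definition 2.** *A DM is a function $(s,y)\mapsto\hat m_s(y)$. It is* $\epsilon$-accurate *if*
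$$\int_0^{1/\epsilon}\mathbb E|\hat m_s(Y_s)-m_s(Y_s)|^2\,ds\le\epsilon^2 .$$
*A* $T$-query learner *is a randomized algorithm that receives $T$ independent samples of $X$ and evaluates $\hat m$ at up to $T$ adaptively chosen points $(s,y)$.*

Since $\nabla\log q_s(y)=s(m_s(y)-y)$, this integral is the $L^2$ score error integrated over all noise variances above $\epsilon$.

**Assumption 1.** *There are $R,\Lambda,\tau\ge1$ and $\omega>0$ such that:*

1. Bounded support: $|X|\le R$.
2. Conditioning: $\Lambda^{-1}I\preceq C\preceq\Lambda I$.
3. Non-Gaussianity: *the whitened data $\tilde X=C^{-1/2}X$ satisfies*
$$\mathbb E\operatorname{Cov}(\tilde X\mid\tilde X+\tau^{-1/2}N)\preceq\Big(\frac1{1+\tau}-\omega\Big)I .$$

Item 3 says that the optimal denoiser beats the best affine one by $\omega$ in every direction. Under items 1 and 2, some $\omega>0$ exists for every $\tau$, because a bounded function cannot be affine and nonconstant.

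### 2.1 Oblique subspaces: an exponential lower bound

**Theorem 1.** *Fix $0<\theta<\arccos(3/5)\approx53.13^\circ$. There is $c>0$ such that, for every large even $d$, there is a random oblique latent subspace model $X$ with all principal angles equal to $\theta$, together with a DM $\hat m$, with the following properties.*

*With probability at least $1-e^{-cd}$:*

- *$\hat m$ is $e^{-cd}$-accurate;*
- *$\chi\le d$, and Assumption 1 holds with $R/\sqrt d,\Lambda,\tau,\omega$ depending only on $\theta$;*
- *$\{\operatorname{ran}A_Z,\operatorname{ran}A_G\}$ is the only pair of nonzero complementary subspaces along which $X$ has independent components.*

*For every $e^{cd}$-query learner, with probabilities taken over both the instance and the run:*

1. **No direction.** *The learner outputs a unit vector within distance $0.9\sin(\theta/2)$ of either subspace with probability at most $e^{-cd}$.*
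2. **No conversion.** *If $X^1,X^2$ are its first two samples, it outputs $\hat X$ with $|\hat X-X^{1\to2}|^2\le0.45d$ with probability at most $e^{-cd}$.*
3. **No detection.** *The law of its output changes by at most $e^{-cd}$ in total variation when $(X,\hat m)$ is replaced by a certain random pair $(X',\hat m')$ that does not depend on the learner. With probability at least $1-e^{-cd}$, the DM $\hat m'$ is $e^{-cd}$-accurate for $X'$, and $I(\Pi X';(I-\Pi)X')\ge d$ for every linear projector $\Pi\ne0,I$.*

**Remark 1.** Items 1 and 2 say that trivial methods are almost optimal. In the construction, a leading principal component has distance about $\sin(\theta/2)$ from both subspaces. The average $(X^1+X^2)/2$ has squared conversion error about $d/2$.

**Remark 2.** The DM does generalize to new combinations of content and speaker. The vector $X^{1\to2}$ has the law of $X$, so the DM denoises it accurately. The learner cannot find where to query.

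**Remark 3.** The proof gives the learner enough information to determine $\hat m_s$ in a neighborhood of each query. The theorem therefore also covers methods that use Jacobians or backpropagate through the frozen model.

The proof takes $Z$ and $G$ uniform on two random codebooks. Oblique factors interfere with each other under isotropic noise, so the codebook sizes can be chosen to make the pair decodable before either factor is decodable separately. Above this noise level the data looks Gaussian. Below it, denoising needs only the complete codewords near the query. We show that the learner never sees two codewords that share a factor.

### 2.2 General case: the cost of anisotropy

The content may itself have several independent parts, and an unlabeled method cannot name them. We therefore ask for a decomposition that refines the true one.

**Definition 3.** *The projectors $\Pi_1,\dots,\Pi_\ell$ of a direct sum decomposition of $\mathbb R^d$* $\epsilon$-disentangle *$X$ if:*

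1. *$\|P-\sum_{l\in S}\Pi_l\|\le\epsilon$ for some set $S$;*
2. *for $Y=X+\tau^{-1/2}C^{1/2}N$, the law of $(\Pi_1Y,\dots,\Pi_\ell Y)$ is within $\epsilon$ in total variation of the product of its marginals.*

**Theorem 2.** *For each $\Lambda$ there is a constant $K$ with the following property. Let $X$ be an oblique latent subspace model that satisfies Assumption 1 and has anisotropy at most $\chi$. For $0<\epsilon\le1/2$, put*
$$T=\Big(\frac{dR\tau}{\omega\epsilon}\Big)^{K}e^{K\chi}.$$
*Given these parameters and any $1/T$-accurate DM, there is a $T$-query learner that $\epsilon$-disentangles $X$ with probability at least $1-\epsilon$. It runs in time $T$ in real arithmetic.*

To compare the theorems, fix the parameters of Assumption 1 as in Theorem 1 with $\theta=45^\circ$. Consider all such models with dimension at most $d$ and anisotropy at most $\chi$. Let $T^*(d,\chi)$ be the least $T$ for which some $T$-query learner $0.1$-disentangles each of them with probability $0.9$, from every $1/T$-accurate DM.

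**Corollary 1.** *There are absolute constants $c,K>0$ such that, for $K\le\chi\le d$,*
$$e^{c\chi}\le T^*(d,\chi)\le d^Ke^{K\chi}.$$
*In particular, the cost is polynomial in $d$ if and only if $\chi=O(\log d)$.*

**Remark 4.** Whitening with a polynomial number of samples makes $\chi\le1$ and preserves item 3 of Assumption 1. The distributions of Theorem 1 can therefore be disentangled in polynomial time from a polynomially accurate DM of the whitened features.

**Remark 5.** Observing $G$ also removes the obstacle, because regressing $X$ on $G$ reveals both subspaces. So supervision can have exponential value even where identifiability does not require it.

## 3 Related works

**Disentangled representation learning.** The impossibility theorem of Locatello et al. (2019) exhibits different factorizations of one distribution. In Theorem 1 the linear factorization is unique, and the obstacle is the cost of finding it. Anonymous (n.d.) and Wang et al. (2025) recover orthogonal subspaces when the speaker is observed. Vempala & Xiao (2011) use samples alone to find a factor of dimension at most $k$ that is independent up to $m$ moments, in time $d^{O(k+m)}$.

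**Diffusion model theory.** Boffi et al. (2024) show that independent components can make the score easier to learn. We study the reverse direction. Gupta et al. (2024) prove that posterior sampling with a DM is cryptographically hard. That result does not imply ours, since a learner need not solve any given inverse problem.

Closest in technique are the query lower bounds for sampling of Xun & Price (2026) and of arXiv:2612.27482 and arXiv:2612.31494. They also hide random codebooks behind an $L^2$-accurate score. Those bounds are polynomial, as they must be for sampling. Here codewords are easy to find, and the product structure among them is what stays hidden.

**Borrowed tools.** The lower bound uses soft covering for multiple-access channels (Steinberg, 1998), the H-coefficient method (Patarin, 2008), and the complete bipartite case of the inequality of Sidorenko (1993). The upper bound uses importance sampling in the manner of Chatterjee & Diaconis (2018). It also builds on source separation by Hessians (Lin, 1997; Goyal et al., 2014) and on an eigenvalue estimate in the style of Wegner (1981).

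## 4 Conclusion

Identifiability and an accurate score do not suffice for efficient disentanglement, even under linear mixing. The worst-case cost is exponential in the anisotropy of the features on which the DM was trained.

The results have three limits. First, the lower bound is for query access, and the hard DM is not claimed to be a small network. Second, Corollary 1 is a worst-case statement at given $\chi$. It does not settle the case in which all principal angles equal a fixed value in $[\arccos(3/5),90^\circ)$. Third, the polynomial in Theorem 2 is not optimized for practical use.

# Appendix

## A Standard facts

Let $|X|\le R$, and let $U_s=sX+B_s$ for a Brownian motion $B$. Then $U_s/s$ has the law of $Y_s$.

**(F1)** (Eldan, 2013; El Alaoui & Montanari, 2022.) The process $U$ is a Markov diffusion with unit noise and drift $m_s(U_s/s)$. This drift is a martingale, and
$$\tfrac d{ds}\mathbb E\Sigma_s(Y_s)=-\mathbb E[\Sigma_s(Y_s)^2].$$

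**(F2)** (Verdú, 2010.) If $\bar m_s$ and $\bar q_s$ are the denoiser and noisy density of a Gaussian law, then
$$\int_0^{s}\mathbb E|m_t(Y_t)-\bar m_t(Y_t)|^2dt=2\,\mathrm{KL}(q_s\|\bar q_s).$$

**(F3)** Take a grid $(s_k)$ with steps $h_k\le h$ and bounded functions $\mu_k$. Start the chain $u_{k+1}=u_k+h_k\mu_k(u_k)+\sqrt{h_k}N_k$ from $U_{s_0}$. Girsanov's theorem and the orthogonality of martingale increments give
$$\mathrm{KL}\big((U_{s_k})_k\,\|\,(u_k)_k\big)\le\tfrac12\sum_kh_k\,\mathbb E\big|\mu_k(U_{s_k})-\mathbb E[X\mid U_{s_k}]\big|^2+\tfrac12hR^2 .$$

**(F4)** In $\mathbb R^n$:

- A ball of radius $r$ has volume at most $(2\pi er^2/n)^{n/2}$.
- It contains at most a fraction $(r/\varrho)^{n-1}$ of any sphere of radius $\varrho>r$.
- A uniform unit vector $v$ and a fixed unit vector $w$ satisfy $\Pr[|\langle v,w\rangle|>t]\le2e^{-nt^2/2}$.

## B Proof of Theorem 1

Put $n=d/2$ and write $x=(x^+,x^-)\in\mathbb R^n\times\mathbb R^n$. Constants depend only on $\theta$, and $n$ is large. A quantity is *negligible* if it is at most $e^{-c'n}$ for some constant $c'>0$.

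### B.1 Construction

Let $a=\cos(\theta/2)$ and $b=\sin(\theta/2)$. The condition $\cos\theta>3/5$ is equivalent to $a>2b$. Define $\lambda>0$ by $a/(2b)=e^{4\lambda}$, and set
$$\delta=\frac{\min(\lambda,1)^2}{400},\qquad \sigma^2=\delta b^2,\qquad r^2=(1+\delta)n\sigma^2,\qquad M=\Big\lceil e^{\delta n}\Big(\frac{2ab}{\sigma^2}\Big)^{n/2}\Big\rceil .$$
Then $40^n\le M\le e^{O(n)}$.

Draw a Haar orthogonal $n\times n$ matrix $O$, and let
$$A_Zz=(az,\;bOz),\qquad A_Gg=(ag,\;-bOg).$$
Since $A_Z^\top A_G=(\cos\theta) I$, all principal angles equal $\theta$.

Draw independent standard Gaussians $z_1,\dots,z_M,g_1,\dots,g_M\in\mathbb R^n$. In the **product world**, $X$ is uniform on the codewords $x_{ij}=A_Zz_i+A_Gg_j$. Whatever $O$ is, each codeword has law
$$\nu=\mathcal N(0,\bar C),\qquad \bar C=\operatorname{diag}(2a^2I,2b^2I).$$
In the **null world**, the $M^2$ codewords are independent draws from $\nu$, and they are independent of $O$. This world defines $(X',\hat m')$.

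Define a shell and, for each $y$, a window:
$$\mathcal S=\big\{x:\big||\bar C^{-1/2}x|^2-2n\big|\le\delta n\big\},$$
$$H(y)=\{x\in\mathcal S:|x^+-y^+|\le r,\ |x^--y^-|\le r\}.$$

The DM follows the same rule in both worlds:

- For $s\le\sigma^{-2}$, $\hat m_s$ is the linear denoiser of $\nu$.
- For $s>\sigma^{-2}$, $\hat m_s(y)$ is the mean of the codewords in $H(y)$, with weights proportional to $e^{-s|y-x_{ij}|^2/2}$. It is $0$ if the window contains no codeword.

On $\mathcal S$, the density of $\nu$ is at most $(4\pi e\,ab)^{-n}e^{\delta n/2}$. By (F4), for all $y$ and all $w\in\mathbb R^n$,
$$M^2\nu(H(y))\le e^{4\delta n},\qquad M^2\nu\big(H(y)\cap\{|x^--w|\le e^{-\lambda}r\}\big)\le e^{(4\delta-\lambda)n}.\tag{1}$$

### B.2 The instance is regular and the DM is accurate

**Lemma 1.** *Except with negligible probability, the product world satisfies the second and third bullets of Theorem 1. In the null world, almost surely $I(\Pi X';(I-\Pi)X')\ge d$ for all projectors $\Pi\ne0,I$.*

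*Proof.* Since $\log M=O(n)$, a union bound shows that all codewords have norm $O(\sqrt n)$, in either world.

The empirical covariances of $(z_i)$ and $(g_j)$ have mean squared Frobenius distance $O(n^2/M)$ from $I$. So $\|C-\bar C\|_F$ is negligible, except with negligible probability. This gives item 2 of Assumption 1 and $\chi=(1+o(1))d\cos^2\theta\le d$.

By (F4), $\Pr[|z_i-z_{i'}|\le c_1\sqrt n]\le(ec_1^2/2)^{n/2}$ for $i\ne i'$, and likewise for the $g_j$. For a small constant $c_1$, a union bound shows that the whitened codewords are at least $c_1\sqrt n/2$ apart. For a large constant $\tau$, nearest-neighbor decoding then has negligible mean squared error. So item 3 holds with $\omega=1/(2+2\tau)$.

For uniqueness, suppose $X$ has independent components along $E\oplus F$, with both spaces nonzero. The convex hull of the support is then a product of a polytope in $E$ and a polytope in $F$. Every edge is therefore parallel to $E$ or to $F$. This includes all edge directions of $\operatorname{conv}\{A_Zz_i\}$, which is almost surely a simplicial $n$-polytope.

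Two edges of any triangle in that polytope have the same type, and hence so does the third. For $n\ge3$, adjacent facets share an edge, so all edges have one type. Thus $\operatorname{ran}A_Z$ lies in $E$ or in $F$. The same holds for $\operatorname{ran}A_G$, which proves uniqueness.

In the null world, an affine hyperplane almost surely contains at most $d$ codewords. Both $\Pi X'$ and $(I-\Pi)X'$ therefore have entropy at least $2\log M-\log d$. Their joint entropy is $2\log M$, so their mutual information is at least $2\log M-2\log d\ge d$. ∎

**Lemma 2.** *For a small constant $c>0$, the DM is $e^{-cd}$-accurate in each world, except with negligible probability.*

*Proof.* **High noise.** Let $q$ and $\bar q$ be the densities of $X$ and $\nu$ after adding $\sigma N$. Work in the product world, fix $O$, and put $Y=x_{11}+\sigma N$.

Let $\imath_X,\imath_Z,\imath_G$ be the log ratios to $\bar q(Y)$ of the conditional densities of $Y$ given $x_{11}$, $z_1$ and $g_1$, respectively. By symmetry, $\mathbb E\,\mathrm{KL}(q\|\bar q)=\mathbb E\log(q(Y)/\bar q(Y))$. Conditioning on $(z_1,g_1,Y)$ and applying Jensen's inequality gives
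$$\mathbb E\,\mathrm{KL}(q\|\bar q)\le\mathbb E\log\Big(1+\frac{e^{\imath_X}}{M^2}+\frac{e^{\imath_Z}}M+\frac{e^{\imath_G}}M\Big).\tag{2}$$
The means are Gaussian mutual informations:
$$\mathbb E\imath_X=\frac n2\log\Big[\Big(1+\frac{2a^2}{\sigma^2}\Big)\Big(1+\frac{2b^2}{\sigma^2}\Big)\Big]\le n\log\frac{2ab}{\sigma^2}+\frac{\delta n}2\le2\log M-\frac{3\delta n}2,$$
$$\mathbb E\imath_Z=\mathbb E\imath_G=\mathbb E\imath_X-\frac n2\log(1+\sigma^{-2})\le\frac12\mathbb E\imath_X\le\log M-\frac{3\delta n}4.$$
The second line uses $\mathbb E\imath_X\le n\log(1+\sigma^{-2})$, which follows from concavity.

Each $\imath-\mathbb E\imath$ is half the difference of two chi-squared variables with $d$ degrees of freedom. It therefore exceeds $\delta n/4$ with negligible probability, and $\mathbb E\imath^2=O(n^2)$. Outside these three events, the logarithm in (2) is at most $3e^{-\delta n/2}$. By Cauchy–Schwarz, the events themselves contribute a negligible amount.

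So (2) is negligible. In the null world the same argument applies without the last two terms. By (F2), the expected integrated error on $(0,\sigma^{-2}]$ is negligible.

**Low noise.** Assume that all codewords have norm at most $R=O(\sqrt n)$. For $s>\sigma^{-2}$,
$$|\hat m_s(y)-m_s(y)|\le2R\Pr[X\notin H(y)\mid Y_s=y].$$
The mean squared error is thus at most
$$4R^2\big(\Pr[X\notin\mathcal S]+2\Pr[|N^+|^2>(1+\delta)n]\big).$$
This bound does not depend on $s$, and its expectation over the codebook is negligible. For small $c$, its integral up to $s=e^{cd}$ remains negligible. Markov's inequality, after decreasing $c$, finishes the proof. ∎

### B.3 The two worlds are indistinguishable

We may fix the learner's random bits. We strengthen the oracle so that a query at $y$ returns the unordered list of codewords in $H(y)$. This list determines $\hat m_s$ near $y$, because the windows are closed and the codebook is finite.

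The *transcript* $t$ consists of:

- the index pairs of the samples;
- the set $\mathcal K$ of all index pairs revealed by samples or queries;
- the values $(x_p)_{p\in\mathcal K}$.

The learner sees the values but not the indices. Write $k=|\mathcal K|$, and let $\mathcal H$ be the union of the queried windows.

**Lemma 3.** *If $T\le e^{c_2n}$ for a small constant $c_2\le\delta$, then the laws of $(t,O)$ in the two worlds are at negligible total variation distance.*

*Proof.* Given $O$, every vector has a unique expression $x=A_Zz(x)+A_Gg(x)$. Put $L=e^{6\delta n}$. Call $(t,O)$ *good* if:

- (a) $k\le L$, and all revealed codewords lie in $\mathcal S$;
- (b) no two pairs in $\mathcal K$ share a row or a column;
- (c) $|z(x)|^2,|g(x)|^2\le(1+7\sqrt\delta)n$ for every revealed $x$;
- (d) $A_Zz(x)+A_Gg(x')\notin\mathcal H$ for all distinct revealed $x,x'$.

**Step 1: in the null world, $(t,O)$ is good except with negligible probability.**

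By (1), $\nu(\mathcal H)\le1/2$. Given the past, the unrevealed codewords are independent, each with law $\nu$ conditioned to avoid the previous windows. This law is at most $2\nu$. Hence
$$\mathbb Ek\le T+2Te^{4\delta n}\le3e^{5\delta n}.$$
Also $T\nu(\mathcal S^c)$ is negligible for small $c_2$. This proves (a).

Given $k$, the set $\mathcal K$ is a uniform $k$-subset of $[M]^2$, by symmetry. When $k\le L$, condition (b) therefore fails with probability at most $L^2/M$.

For (c), write $\bar C^{-1/2}x=(u,w)$. Then $|z(x)|^2$ and $|g(x)|^2$ equal
$$\tfrac12(|u|^2+|w|^2)\pm\langle u,O^\top w\rangle .$$
On $\mathcal S$ we have $|u||w|\le1.5n$. Since $O$ is independent of $t$, (F4) bounds the inner product by $6\sqrt\delta\,n$, except with probability $2e^{-8\delta n}$. A union bound over $L$ codewords proves (c).

For (d), we first show that all distinct revealed codewords satisfy
$$|x^--x'^-|>e^{-\lambda}r.\tag{3}$$
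By (F4), two samples with distinct indices violate (3) with probability at most $(2\delta)^{n/2}$. This remains negligible after summing over $T^2$ pairs.

In any other pair, one member $x'$ is first revealed by some query, and the other member $x$ is revealed no later. Condition on the past of that query and on $x$. The law of $x'$ is still at most $2\nu$. By (1), the expected number of violating pairs of this kind is at most
$$T\cdot\mathbb Ek\cdot2e^{(4\delta-\lambda)n}\le6e^{(10\delta-\lambda)n},$$
which is negligible.

Now compute
$$\big(A_Zz(x)+A_Gg(x')\big)^+=\frac{x^++x'^+}2+\frac a{2b}\,O^\top(x^--x'^-).\tag{4}$$
Given a transcript satisfying (3), this point is uniform on a sphere of radius at least $e^{3\lambda}r$. By (F4), condition (d) fails with probability at most $L^2Te^{-3\lambda(n-1)}$, which is negligible.

**Step 2: a good pair is almost as likely in the product world.**

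Fix a good $(t,O)$ that can occur in the null world. The run produces $t$ exactly when the sample indices and revealed values are as specified and no other codeword lies in $\mathcal H$. By (b), the values indexed by $\mathcal K$ have joint law $\nu^{\otimes k}$ in both worlds.

It remains to compare the conditional probabilities that all other codewords avoid $\mathcal H$. In the null world this probability is $(1-u)^{M^2-k}$, where $u=\nu(\mathcal H)$.

In the product world, $(t,O)$ determines $k$ row vectors $z_i$ and $k$ column vectors $g_j$. Call the other vectors *fresh*. There are three kinds of remaining codewords.

*No fresh factor.* These avoid $\mathcal H$ by (d).

*One fresh factor.* Fix a revealed $z$ and a query $y$. If $x=A_Zz+A_Gg\in H(y)$, then $g$ lies in a fixed ball of radius $r/a$. Since $|\bar C^{-1/2}x|^2=|z|^2+|g|^2$, condition (c) also forces $|g|^2\ge(1-8\sqrt\delta)n$. The Gaussian measure of the set of such $g$ is at most
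$$\Big(\frac\sigma a\Big)^ne^{(4\sqrt\delta+\delta/2)n}\le\frac2M\Big(\frac{2b}a\Big)^{n/2}e^{6\sqrt\delta\,n}\le\frac{e^{-\lambda n}}M.$$
The same holds with rows and columns exchanged. Each fresh vector must therefore avoid a set of measure at most $p=LTe^{-\lambda n}/M$. All of them do so with probability at least $1-2Mp$.

*Two fresh factors.* Condition on that last event. The fresh rows remain i.i.d., and so do the fresh columns, independently of the rows. A fresh pair lies in $\mathcal H$ with probability at most $u/(1-p)^2\le u(1+3p)$.

Let $f(z,g)$ indicate that $A_Zz+A_Gg\notin\mathcal H$, and put $M'=M-k$. Two applications of Jensen's inequality give
$$\mathbb E\prod_{i,j\le M'}f(z_i,g_j)\ \ge\ \Big(\mathbb E\prod_{i\le M'}f(z_i,g)\Big)^{M'}\ \ge\ (\mathbb Ef)^{M'^2}.$$

Since $M'^2\le M^2-k$, the ratio of the product-world density of $(t,O)$ to its null-world density is at least
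$$(1-2Mp)\Big(1-\frac{3pu}{1-u}\Big)^{M^2}\ge1-2Mp-6pTe^{4\delta n}.$$
Both subtracted terms are negligible. The total variation distance is at most their sum plus the null-world probability that $(t,O)$ is not good. ∎

### B.4 Main proof

Lemmas 1–3 give the three bullets and item 3. The events in items 1 and 2 are functions of $(t,O)$. By Lemma 3 it suffices to bound them in the null world, where the output is independent of $O$.

For item 1, fix a unit vector $v$. Except with negligible probability, (F4) gives
$$\max\{|A_Z^\top v|^2,|A_G^\top v|^2\}\le a^2+2ab|\langle v^+,O^\top v^-\rangle|\le a^2+b^2/10.$$
The squared distance from $v$ to either subspace is then at least $0.9b^2$.

For item 2, put $\Delta=X^1-X^2$. The calculation in (4) and its analogue for the second half give
$$X^{1\to2}=\frac{X^1+X^2}2+\zeta,\qquad \zeta=\Big(\frac a{2b}O^\top\Delta^-,\ \frac b{2a}O\Delta^+\Big).$$
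Except with negligible probability, $|\zeta|^2\ge0.99(a^2+b^2)n=0.495d$.

The vector $w=\hat X-(X^1+X^2)/2$ is determined by $t$. Applying (F4) to each half gives $|\langle w,\zeta\rangle|\le0.1|w||\zeta|$, except with negligible probability. Then $|w-\zeta|^2\ge0.99|\zeta|^2>0.45d$. Taking $c$ small enough completes the proof. ∎

## C Proof of Theorem 2

Constants now depend only on $\Lambda$. "Polynomial" means polynomial in $d,R,\tau,1/\omega$ and the reciprocal of the stated accuracy.

Put $\tilde P=C^{-1/2}PC^{1/2}$. Independence gives $\tilde P(I-\tilde P)^\top=0$, so $\tilde P$ is an orthogonal projector. It splits $\tilde X$ into independent parts. Enlarge $R$ by a constant factor so that $|\tilde X|\le R$ as well. Tildes denote quantities for $\tilde X$.

We simulate the denoiser of $\tilde X$, use it to find a basis adapted to $\tilde P$, and then group the basis vectors. We will use the following observation twice.

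**(F5)** Suppose two pairs (target, observation) have targets bounded by $1$. Suppose they can be coupled so that the observations differ with probability at most $\eta$ and the targets differ by at most $\eta$ in mean. Then the squared risks of every estimator bounded by $1$ differ by $O(\eta)$. Hence so do its excess risks, which are its mean squared distances from the two conditional means.

### C.1 Changing the noise

By *$\eta$-access* we mean the following, for every $s\in(0,\tau]$. We can sample $\tilde Y_s$ up to total variation error $\eta$. We can also evaluate functions $\mu_s$ and $\hat\Sigma_s$, fixed by a random seed, with $|\mu_s|\le R$, $\hat\Sigma_s$ symmetric, and
$$\mathbb E\big[|\mu_s-\tilde m_s|^2+\|\hat\Sigma_s-\tilde\Sigma_s\|_F^2\big](\tilde Y_s)\le\eta .$$

**Lemma 4.** *For some $T_0=(dR\tau/\eta)^{O(1)}e^{O(\chi)}$, samples and a $1/T_0$-accurate DM provide $\eta$-access at cost $T_0$ per call.*

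*Proof.* Let $\eta_1$ be a sufficiently small inverse polynomial. Estimate $C$ by a sample covariance $\hat C$, with its spectrum clipped to $[\Lambda^{-1},\Lambda]$. With polynomially many samples, $\|\hat C-C\|_F\le\eta_1$ except with probability $\eta_1$. All our estimates are polynomially bounded, so we may assume this event. The vectors $\hat C^{-1/2}X+s^{-1/2}N$ supply the required samples.

Put $\tau'=2\tau/\eta_1^2$, $X^\circ=U_{\tau'}/\tau'$ and $v^2=1/s-1/\tau'$. Let $Q$ be the law of $(X^\circ,X^\circ+vN)$, which is also the law of $(X^\circ,U_s/s)$. Let $Q^*$ be the law of $(X^\circ,Y^*)$, where $Y^*=X^\circ+v\hat C^{1/2}N$.

The density $w=dQ^*/dQ$ is an explicit Gaussian ratio. If $\hat C$ has eigenvalues $c_i$, then under $Q^*$ the variable $\log w$ has the law of
$$\tfrac12\sum_i\big[(c_i-1)N_i^2-\log c_i\big].$$
Its mean is $O(\chi+1)$. Bernstein's inequality gives $Q^*(w>\Gamma)\le\eta_1$ for some $\Gamma=e^{O(\chi)}\eta_1^{-O(1)}$.

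Project $\hat m$ onto the ball of radius $R$. Run the chain in (F3) from $s$ to $\tau'$ with this drift, on a uniformly shifted grid of step $h$. Use zero drift on the first partial step. The expected KL error is at most $T_0^{-2}+hR^2$. By Pinsker's inequality, we can thus sample $Q(\cdot\mid y)$ with total variation error at most $\eta_1/\Gamma$, on average over $y\sim Q$.

For $|f|\le1$, let $a_f(y)=\mathbb E_Q[wf(X^\circ)\mid y]$. Let $\hat a_f(y)$ be the average of $w\mathbf 1_{w\le\Gamma}f$ over $\lceil(\Gamma/\eta_1)^2\rceil$ independent runs of the sampler. Truncation, sampler error and variance together give $\mathbb E_Q|\hat a_f-a_f|\le4\eta_1$.

Put $\phi=\hat a_f/\hat a_1$, with $0/0=0$, so that $|\phi|\le1$. The function $a_1$ is the density ratio of the two $y$-marginals. Hence
$$\mathbb E_{Q^*}\Big|\phi-\frac{a_f}{a_1}\Big|=\mathbb E_Q|a_1\phi-a_f|\le\mathbb E_Q|a_1-\hat a_1|+\mathbb E_Q|\hat a_f-a_f|\le8\eta_1 .$$
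So $\phi$ estimates $a_f/a_1=\mathbb E[f(X^\circ)\mid Y^*]$.

Given $X$, both $\hat C^{-1/2}Y^*$ and $\tilde Y_s$ are Gaussian. Their total variation distance is $O((R\sqrt\tau+\sqrt d)\eta_1)$. Also $\mathbb E|X^\circ-X|\le\sqrt d\,\eta_1$.

Take for $f$ the coordinates $x_i/R$ clipped to $[-1,1]$, and their pairwise products. By (F5), we obtain estimates of the first two moments of $X$ given $\tilde Y_s$, with mean squared error $\eta_1$ times a polynomial in $d,R,\tau$. Transforming by $\hat C^{-1/2}$ and projecting the mean onto the ball gives $\mu_s$ and $\hat\Sigma_s$. ∎

### C.2 Finding a basis

**Lemma 5.** *Let $F_1,\dots,F_k$ be symmetric matrices that commute with $\tilde P$. Suppose that*
$$\max_j|v^\top F_jv-w^\top F_jw|\ge\alpha$$
*for all unit $v\in\operatorname{ran}\tilde P$ and $w\in\ker\tilde P$. For a standard Gaussian $\xi\in\mathbb R^k$, the spectra of the two blocks of $F=\sum_j\xi_jF_j$ come within $\rho$ of each other with probability at most $kd^4\rho/\alpha$.*

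*Proof.* Call the blocks $F'$ and $F''$. Let $f(\xi)$ be a given ordered eigenvalue of $F'$ minus a given ordered eigenvalue of $F''$. This function is Lipschitz.

Outside a proper algebraic set, the eigenvalue multiplicities of each block are locally constant. There $\partial_jf=v^\top F_jv-w^\top F_jw$ for corresponding unit eigenvectors $v,w$. Thus $\sum_j|\partial_jf|\ge\alpha$ almost everywhere.

Fix all coordinates except $\xi_j$. The equation $f=e$ implies
$$\det(F'\otimes I-I\otimes F''-eI)=0.$$
For all but finitely many $e$, this is a nonzero polynomial in $\xi_j$ of degree at most $d^2$. The area formula gives $\int|\partial_jf|\mathbf 1_{|f|\le\rho}\,d\xi_j\le2\rho d^2$. Since the Gaussian density is at most $1/2$,
$$\Pr[|f|\le\rho]\le\alpha^{-1}\sum_j\mathbb E\big[|\partial_jf|\mathbf 1_{|f|\le\rho}\big]\le kd^2\rho/\alpha .$$
Sum over at most $d^2$ pairs of eigenvalues. ∎

**Lemma 6.** *Let $\kappa\in(0,1)$. Given $\eta$-access for a small enough inverse polynomial $\eta$, we can find in polynomial time an orthonormal basis with the following property. With probability at least $1-\kappa$, some coordinate projector $P_J$ in that basis satisfies $\|\tilde P-P_J\|\le\kappa$.*

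*Proof.* Put $\bar\Sigma_s=\mathbb E\tilde\Sigma_s$ and $V_s=\mathbb E[(\tilde\Sigma_s-\bar\Sigma_s)^2]$. By (F1), $\bar\Sigma_s'=-\bar\Sigma_s^2-V_s$, with $\bar\Sigma_0=I$. In particular $\int_0^\tau\operatorname{tr}V_s\,ds\le d$.

For a unit vector $v$, let $e_s=((1+s)^{-1}I-\bar\Sigma_s)v$. Then $e_0=0$ and
$$e_s'=-\big((1+s)^{-1}I+\bar\Sigma_s\big)e_s+V_sv .$$
The matrix in parentheses is positive definite. Assumption 1 and Cauchy–Schwarz therefore give
$$\omega\le|e_\tau|\le\int_0^\tau|V_sv|\,ds\le\Big(d\int_0^\tau v^\top V_sv\,ds\Big)^{1/2}.\tag{5}$$

Draw $s$ uniformly from $[0,\tau]$. Let $D$ be the difference of the values of $\tilde\Sigma_s$ at two independent copies of $\tilde Y_s$. Given $s$, the matrix $D$ is block diagonal with independent centered blocks. By (5), $\mathbb E|Dv|^2\ge2\omega^2/(d\tau)$.

For an independent copy $D'$, put $F_1=(DD'+D'D)/2$. Then
$$\mathbb E(v^\top F_1v)^2=\|\mathbb E[Dvv^\top D]\|_F^2\ge\frac{(\mathbb E|Dv|^2)^2}d\ge4\alpha^2,\qquad\alpha=\frac{\omega^2}{d^{3/2}\tau}.$$
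If $v$ and $w$ lie in different blocks, then $v^\top F_1v$ and $w^\top F_1w$ are independent and centered given the two times. Their difference thus has second moment at least $4\alpha^2$.

Take $k$ independent copies $F_j$. Each satisfies $\|F_j\|_F\le4R^4$. For polynomial $k$, Chebyshev's inequality puts the average of $F_j\otimes F_j$ within $\alpha^2$ of its mean in Frobenius norm, with probability $1-\kappa/3$. Since $\|vv^\top-ww^\top\|_F^2=2$, the hypothesis of Lemma 5 then holds. The two spectra of $F$ are therefore $\rho$-separated for $\rho=\kappa\alpha/(3kd^4)$, except with further probability $\kappa/3$.

Form $\hat F$ in the same way, using $\eta$-access. For small enough $\eta$, it can be coupled with $F$ so that $\|\hat F-F\|\le\kappa\rho/(2\sqrt d)$ with probability $1-\kappa/3$. Return an eigenbasis of $\hat F$.

Each eigenvalue of $\hat F$ is at distance at least $\rho/2$ from the spectrum of one block of $F$. Its unit eigenvector has a component of norm at most $\kappa/\sqrt d$ in that block. Let $J$ collect the eigenvectors for which that block is $\ker\tilde P$. Then $\|\tilde P-P_J\|_F\le\kappa$. ∎

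### C.3 Grouping the coordinates

We test for dependence by exchanging coordinates between two trajectories. The exchanged trajectories may leave the region where the denoiser is accurate. A likelihood ratio tells us when to stop the test.

**Lemma 7.** *Suppose $\|\tilde P-P_J\|\le\kappa$ for an unknown set $J$, and let $\kappa,\eta$ be small enough inverse polynomials for accuracy $\epsilon$. With $\eta$-access, we can find in polynomial time a partition of the coordinates such that, with probability at least $1-\epsilon$:*

- *$J$ is a union of parts;*
- *the parts of $\tilde Y_\tau$ have a joint law within $\epsilon$ in total variation of the product of their marginals.*

*Proof.* Put $\gamma=(\epsilon/8d^5)^3$. Let $\zeta\le\gamma/8$ be an inverse polynomial, to be chosen below. The vector
$$X^*=P_J\tilde P\tilde X+(I-P_J)(I-\tilde P)\tilde X$$
has independent parts on $J$ and $J^c$. It satisfies $|X^*|\le R$ and $|X^*-\tilde X|\le2\kappa R$. By (F5), $\mu_s$ estimates the denoiser of $X^*$ with mean squared error $\eta+O(\kappa R^3\sqrt\tau)$.

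On the grid $s_k=kh$, $0\le k\le k_{\max}=\tau/h$, let $\hat p$ be the law of the chain in (F3) with drifts $b_0=0$ and $b_k(u)=\mu_{s_k}(u/s_k)$. For a fixed seed, we can sample $\hat p$ and evaluate its density exactly.

Let $b_k^*$ be the true drift for $X^*$. At every point, its $J$-coordinates depend only on $u_J$, and its other coordinates depend only on $u_{J^c}$. Define the error of a path by
$$\mathcal E(u)=\sum_{k<k_{\max}}h|b_k(u_k)-b_k^*(u_k)|^2.$$
Take $h,\eta,\kappa$ small enough. By (F3) and the inequalities of Markov and Pinsker, the following hold with probability $1-\epsilon/4$ over the seed:

- $\hat p(\mathcal E>\zeta)\le\zeta$;
- the law of $u_{k_{\max}}/\tau$ is within $\zeta$ of that of $\tilde Y_\tau$.

Fix such a seed.

**The test.** Given a partition $J_1,\dots,J_\ell$, draw $(u,u')\sim\mathbb P=\hat p\otimes\hat p$. Let $(u^l,\bar u^l)$ be the pair obtained by exchanging the parts $J_1,\dots,J_l$. Define
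$$L_k^l=\frac{\hat p(u^l_{\le k})\,\hat p(\bar u^l_{\le k})}{\hat p(u_{\le k})\,\hat p(u'_{\le k})}.$$
This is the density process of the measure $\mathbb P_l$ under which $(u^l,\bar u^l)\sim\hat p\otimes\hat p$.

Let $k^*$ be the first $k$ with $\min_lL_k^l<1/2$, or $k_{\max}$ if there is none. For $j\ne l$, put
$$a_{lj}=\sum_{k<k^*}h\Big(\big|(b_k(u_k^l)-b_k(u_k^{l-1}))_{J_j}\big|^2+\big|(b_k(\bar u_k^l)-b_k(\bar u_k^{l-1}))_{J_j}\big|^2\Big).$$
If some $a_{lj}>\gamma$, merge one such pair of parts.

Start from singletons. Stop after $\lceil\gamma^{-1}\log(d/\gamma)\rceil$ consecutive tests without a merge.

**No merge crosses $J$.** Fix one of the exchanged paths. Let $E_k$ be the event that the partial sums of its error first exceed $\zeta$ at index $k$. The event $E_k\cap\{k<k^*\}$ is determined at time $k$, and on it $L_k^l\ge1/2$. Hence
$$\sum_k\mathbb P(E_k,\ k<k^*)\le2\sum_k\mathbb P_l(E_k)\le2\zeta .$$
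Except with probability $4(d+1)\zeta$, every exchanged path therefore has error at most $\zeta$ before $k^*$.

If $J_l$ and $J_j$ lie on opposite sides of $J$, then exchanging $J_l$ does not change $(b^*_k)_{J_j}$. So on that event $a_{lj}\le8\zeta\le\gamma$. The bound on the number of tests does not depend on $\zeta$. We can thus choose $\zeta$ so that no merge crosses $J$, except with probability $\epsilon/4$.

**The final parts are nearly independent.** With probability $1-\gamma$, the final partition is one for which a test merges with probability at most $\gamma$. Fix such a partition and fix $l$.

Let $\Delta_k$ be the difference between the drifts of $(u,u')$ under $\mathbb P_l$ and under $\mathbb P$. For $j>l$, its $J_j$-components telescope over the exchanges $1,\dots,l$. For $j\le l$, they telescope over the exchanges $l+1,\dots,\ell$, because $(u^\ell,\bar u^\ell)=(u',u)$. Neither sum involves exchange $j$. A test without a merge therefore has
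$$\sum_{k<k^*}h|\Delta_k|^2\le d^3\gamma .$$

We have $\log L_k^l=\mathcal M_k-\frac12\sum_{i<k}h|\Delta_i|^2$, where $\mathcal M$ is a martingale with predictable variation $\sum_{i<k}h|\Delta_i|^2$. Stop $\mathcal M$ before this variation exceeds $d^3\gamma$, and apply Doob's inequality. Outside an event of probability $\gamma+d^4\gamma^{1/3}$, we obtain $|\log L^l_{k^*}|\le2\gamma^{1/3}$ for all $l$. This forces $k^*=k_{\max}$. Consequently
$$d_{\rm TV}(\mathbb P,\mathbb P_l)=\mathbb E(1-L^l_{k_{\max}})_+\le4d^4\gamma^{1/3}.$$

Under $\mathbb P_l$, the first $l$ parts of $u$ are independent of the others, and both groups have their $\hat p$-marginals. Summing over $l$ puts $\hat p$ within $4d^5\gamma^{1/3}=\epsilon/2$ of the product of its marginals. Passing from the endpoint to $\tilde Y_\tau$ adds at most $(d+1)\zeta\le\epsilon/2$. ∎

### C.4 Main proof

Choose $\kappa\le\epsilon/3$ small enough for Lemma 7 with accuracy $\epsilon/3$. Then choose $\eta$ small enough for Lemmas 6 and 7. Run both procedures with the access provided by Lemma 4, and return
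$$\Pi_l=\hat C^{1/2}P_{J_l}\hat C^{-1/2}.$$
The sum of the $\Pi_l$ over the parts of $J$ is within $O(\kappa+\|\hat C-C\|_F)$ of $P$.

For $Y$ as in Definition 3, the laws of $\hat C^{-1/2}Y$ and $\tilde Y_\tau$ are Gaussian given $X$. Their total variation distance is $O((R\sqrt\tau+1)\|\hat C-C\|_F)$.

Both conditions of Definition 3 follow once $\kappa$ and the covariance error are small enough inverse polynomials. The procedures make polynomially many calls, and each costs a polynomial times $e^{O(\chi)}$. ∎

## D Proof of Corollary 1

The upper bound is Theorem 2.

For the lower bound, apply Theorem 1 with $\theta=45^\circ$ in dimension $d'=2\lfloor\chi/2\rfloor$. With probability at least $1-e^{-cd'}$, the instance belongs to the class, and its DM is $1/T$-accurate for every $T\le e^{cd'}$.

Suppose a learner $0.1$-disentangles the instance, and let $v$ be a unit vector in the range of one of its projectors. Then $\sum_{l\in S}\Pi_lv$ equals $v$ or $0$. So $|Pv-v|\le0.1$ or $|Pv|\le0.1$, and $v$ lies within $0.1$ of one of the two subspaces. Since $0.1<0.9\sin22.5^\circ$, item 1 of Theorem 1 bounds the probability of this by $e^{-cd'}$. For $K$ large enough, this rules out success probability $0.9$. ∎
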